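\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\renewcommand{\d}{\mathrm{d}}
\newcommand{\ep}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sgn}{\operatorname{sgn}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Optimal Trajectories with Jumps for a Stochastic Control Problem Driven by a Fractional and a Standard Brownian Motion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The maximum principle of Buckdahn and Jing concerns a scalar system with a controlled Brownian term and a linear fractional term of divergence type, with Hurst parameter $H<1/2$. We show that its state can jump, although both noises are continuous. For Lipschitz coefficients vanishing at zero and a feedback with finitely many thresholds, the state started at $1$ has a c\`adl\`ag modification. It is almost surely continuous if and only if the closed-loop Brownian coefficient is continuous on $(0,\infty)$. We then give a problem with smooth bounded data which has an optimal control if and only if $H\le1/2$. For $H<1/2$ this control is unique, and the optimal state almost surely has infinitely many jumps. Near the initial time these are summable if and only if $H>1/3$, and for $H\le1/3$ their $p$-th powers are summable if and only if $p>(2-4H)/(1-H)$.
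\end{abstract}

\section{Introduction}

This paper is about the sample paths of the controlled system
\begin{equation}\label{state}
\d X_t=X_t\,\d B_t+\beta(X_t,u_t)\,\d W_t+b(X_t,u_t)\,\d t,\quad t\in[0,1],\qquad X_0=1.
\end{equation}
Here $W$ is a Brownian motion, $B$ is an independent fractional Brownian motion with Hurst parameter $H$, and the integral with respect to $B$ is the extended divergence. The control $u$ is chosen to minimize
\[
J(u)=\E\Big[\Phi(X_1)+\int_0^1f(X_t,u_t)\,\d t\Big].
\]
For $H<1/2$, and data which are bounded together with two derivatives in $x$, Buckdahn and Jing \cite{BJ} proved that (\ref{state}) has a unique square integrable adapted solution, and they extended Peng's maximum principle \cite{Peng} to it. They transform (\ref{state}) into an It\^o equation, whose solution is continuous. The state is recovered by a different shift of the Wiener space at each time. It is natural to ask whether their result can be improved to give a continuous state, at least along an optimal control. We show that it cannot.

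The transformation method goes back to Buckdahn \cite{Bu}, and was applied to fractional noise by Jien and Ma \cite{JM} and by Jing and Le\'on \cite{JL}. Hu \cite{Hu} solved nonlinear equations with $H>1/2$ up to a random time. These works require at least Lipschitz coefficients. Later work on control with both kinds of noise includes a global maximum principle with pathwise integrals \cite{ZH} and a dynamic programming principle \cite{HHL}. Skorohod integrals of anticipating integrands can have irregular paths, see Barlow and Imkeller \cite{BI}. We know of no earlier example in which the adapted solution of a divergence equation with deterministic data and continuous noise is shown to jump.

Our example is related to Tanaka's equation $\d Z=\sgn(Z)\,\d W$, which has no strong solution. Prokaj \cite{Pr} proved that adding an independent Brownian motion restores pathwise uniqueness. Fernholz, Ichiba, Karatzas and Prokaj \cite{FIKP} extended this to coefficients of finite variation and to orthogonal, dominating semimartingale perturbations. Here the perturbation is fractional, and $H=1/2$ turns out to be the exact limit for strong solvability. For another control problem leading to equations without strong solutions, see Cox and Robinson \cite{CR}.

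We prove three results. Theorem \ref{feedback} treats $H<1/2$, Lipschitz coefficients vanishing at zero, and feedbacks with finitely many thresholds. Switching the drift keeps the state continuous, while any switch of the Brownian coefficient at a positive level produces jumps with positive probability. Theorem \ref{control} gives a problem, satisfying the hypotheses of \cite{BJ}, whose only optimal control for $H\le1/2$ is such a feedback, and which has no optimal control for $H>1/2$. Theorem \ref{index} counts the jumps of the optimal state for $H<1/2$. Near the initial time their summability index is $(2-4H)/(1-H)$ when $H\le1/3$. When $1/3<H<1/2$ we only locate it between this number and $1$.

Section 2 fixes the setting. Section 3 states the results and derives them from five lemmas. Section 4 compares them with the Brownian case. The lemmas are proved in the Appendix.

\section{Preliminaries}

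\subsection{General Setting and Fractional Brownian Motion}

Let $(W,W^0)$ be the canonical planar Brownian motion on $[0,1]$, with augmented filtration $\mathbb H=(\HH_t)$. We write $\E_s$ and $\PP_s$ for conditioning on $\HH_s$. For $H\in(0,1)$ let $B_t=\int_0^tK_H(t,s)\,\d W^0_s$ be the usual Volterra representation of the fractional Brownian motion, with covariance
\[
R(t,s)=\tfrac12\big(t^{2H}+s^{2H}-|t-s|^{2H}\big).
\]
The processes $B$ and $W^0$ generate the same filtration. The Gaussian variable $B_t-\E_sB_t$ is independent of $\HH_s$, and by local nondeterminism \cite{Pitt} its variance $\lambda(s,t)$ satisfies
\begin{equation}\label{lnd}
c(t-s)^{2H}\le\lambda(s,t)\le(t-s)^{2H}.
\end{equation}
The positive constants $c,C$ may change from line to line. We denote by $g_w$ the centered Gaussian density of variance $w$, and by $\mathcal N$ the standard normal distribution function. We set $\sgn(0)=1$.

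\subsection{Extended Divergence Operator}

Consider the Wiener integrals $G=B(\varphi)+W(\chi)$ such that $\chi\in L^2([0,1])$ and $\E[GB_t]=\int_0^tq_G(s)\,\d s$ for some $q_G\in L^2([0,1])$. They are dense in the Gaussian space of $(B,W)$. In the notation of \cite{BJ}, $q_G=\mathcal K^*\mathcal K\varphi$. For $F=\phi(G_1,\dots,G_m)$, where $\phi$ and all its derivatives have polynomial growth, put $\mathbb D_sF=\sum_j\partial_j\phi(G_1,\dots,G_m)q_{G_j}(s)$.

For $Y\in L^2(\Omega\times[0,1])$, the extended divergence $\int_0^tY_s\,\d B_s$ is the element of $L^2(\Omega)$, if there is one, such that
\[
\E\Big[F\int_0^tY_s\,\d B_s\Big]=\E\int_0^tY_s\,\mathbb D_sF\,\d s\qquad\text{for all such }F;
\]
see \cite{LN,JL}. A solution of (\ref{state}) is an adapted process in $L^2(\Omega\times[0,1])$ such that, for each $t$, the integrated equation holds in $L^2(\Omega)$. Uniqueness is understood up to modification.

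\subsection{Girsanov Transformations}

Let $\T_t$ add $\int_0^{\cdot\wedge t}K_H(t,s)\,\d s$ to $W^0$ and leave $W$ unchanged, and let $\A_t$ be its inverse. Then $B_s\circ\A_t=B_s-R(t,s)$. These maps preserve the null sets and the filtration, and they commute with It\^o integration against $W$. Put
\[
\kappa_t=\exp\big(B_t-\tfrac12t^{2H}\big),\qquad k_t=\kappa_t\circ\T_t=\exp\big(B_t+\tfrac12t^{2H}\big).
\]
Girsanov's theorem gives $\E[F]=\E[k_t^{-1}F\circ\T_t]$. We use the following hypothesis, where $U$ is the control set.

\medskip
\textbf{(A)} The functions $\beta,b:\R\times U\to\R$ are Borel, are Lipschitz in $x$ uniformly in $u$, and vanish at $x=0$.
\medskip

Admissible controls are the measurable adapted $U$-valued processes. The formula $v_t=u_t\circ\T_t$ defines a bijection of this class. The next lemma is Theorem 3.1 of \cite{BJ}. We also need it for unbounded coefficients and for $H\ge1/2$, so the Appendix contains a short proof.

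\begin{lemma}\label{transform}
Let $H\in(0,1)$ and assume {\bf(A)}. The unique solution of (\ref{state}) is $X_t=(k_t\zeta_t)\circ\A_t$, where
\begin{equation}\label{zeta}
\d\zeta_t=k_t^{-1}\beta(k_t\zeta_t,v_t)\,\d W_t+k_t^{-1}b(k_t\zeta_t,v_t)\,\d t,\qquad\zeta_0=1.
\end{equation}
\end{lemma}

By {\bf(A)}, $\zeta$ is a stochastic exponential with bounded coefficients. Hence it is positive and has moments of all orders.

\section{Jumps of the State Process}

\subsection{The Stochastic Control Problem}

A \emph{threshold feedback} is a right-continuous step function $\alpha:\R\to U$ with finitely many steps. Its closed-loop equation is (\ref{state}) with $u_t=\alpha(X_t)$.

Our example is the following. Let $\psi$ be smooth, with bounded first and second derivatives, and with $\psi(x)=x$ on $[0,2]$. Take
\begin{equation}\label{example}
U=\{-1,1\},\qquad\beta(x,u)=u\psi(x),\qquad f(x,u)=-u\tanh(x-1),\qquad b=\Phi=0.
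\end{equation}
If $\psi$ is bounded and $H<1/2$, the hypotheses (H1) and (H2) of \cite{BJ} hold. We call the case $\psi(x)\equiv x$ the \emph{linear model}.

\subsection{Main Results}

\begin{theorem}\label{feedback}
Let $H<1/2$, assume {\bf(A)}, and let $\alpha$ be a threshold feedback. The closed-loop equation has a unique solution. This solution has a positive c\`adl\`ag modification without negative jumps. The modification is almost surely continuous if and only if $x\mapsto\beta(x,\alpha(x))$ is continuous on $(0,\infty)$.
\end{theorem}

\begin{theorem}\label{control}
If $H\le1/2$, problem (\ref{example}) has exactly one optimal control, up to $\d t\otimes\d\PP$-null sets. It is the feedback $u_t=\sgn(X_t-1)$. If $H>1/2$, the problem has no optimal control.
\end{theorem}

\begin{theorem}\label{index}
Let $H<1/2$, let $X$ be the c\`adl\`ag optimal state of problem (\ref{example}), and put
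\[
p_H=\frac{2-4H}{1-H}\in(0,2).
\]
\begin{enumerate}
\item[(i)] Almost surely, $\sum_{s\le t}(\Delta X_s)^{p_H}=\infty$ for every $t>0$.
\item[(ii)] There is a stopping time $\tau>0$ such that, almost surely, $\sum_{s<\tau}(\Delta X_s)^p<\infty$ whenever $p\ge1$ and $p>p_H$.
\item[(iii)] In the linear model, $\E\sum_{s\le1}(\Delta\log X_s)^p<\infty$ whenever $p\in[1,2]$ and $p>p_H$. Moreover,
\begin{equation}\label{formula}
\E\sum_{s\le1}(\Delta\log X_s)^2=4\int_0^1\bigg[\mathcal N\Big(\frac{s^{2H}+s}{2\sqrt{s^{2H}+s}}\Big)-\mathcal N\Big(\frac{1-(1-s)^{2H}+s}{2\sqrt{s^{2H}+s}}\Big)\bigg]\d s.
\end{equation}
\end{enumerate}
In particular, the jumps before $\tau$ are summable if and only if $H>1/3$.
\end{theorem}

\subsection{The State as the Diagonal of a Monotone Family}

Fix a threshold feedback and set
\[
\gamma(z)=e^{-z}\beta(e^z,\alpha(e^z)),\qquad\nu(z)=e^{-z}b(e^z,\alpha(e^z))-\tfrac12\gamma(z)^2.
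\]
By {\bf(A)} these functions are bounded and right-continuous, and there is a finite set $\Sigma$ such that
\begin{equation}\label{piece}
|\gamma(z')-\gamma(z)|+|\nu(z')-\nu(z)|\le C(z'-z)+C\sum_{y\in\Sigma}\one_{\{z<y\le z'\}},\qquad z\le z'.
\end{equation}
For $r\in[0,1]$ put $h^r(s)=\frac12(|r-s|^{2H}-r^{2H})$ and consider the equation
\begin{equation}\label{family}
Z^r_s=B_s+h^r(s)+\int_0^s\gamma(Z^r_t)\,\d W_t+\int_0^s\nu(Z^r_t)\,\d t,\qquad s\in[0,1].
\end{equation}
The feedback relation is equivalent to $v_t=\alpha(k_t\zeta_t)$. With this choice, (\ref{zeta}) says exactly that $\log(k\zeta)$ solves (\ref{family}) for $r=0$. Since $h^r=h^0-R(r,\cdot)$, the shift $\A_r$ maps solutions for the parameter $0$ to solutions for the parameter $r$. Therefore
\begin{equation}\label{diag}
\log X_t=\xi_t:=Z^t_t.
\end{equation}
Each $Z^r$ is continuous. The jumps will come from the dependence on $r$.

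Let $\mathcal Z$ be the convex class of processes $B+h+A$, where $h$ is a convex combination of the $h^r$, and $A=\int_0^\cdot a_t\,\d W_t+\int_0^\cdot a'_t\,\d t$ has adapted coefficients bounded by a fixed large constant. For $Z,Z'\in\mathcal Z$ define, with $0/0=0$,
\[
\Lambda_t=t+\sum_{y\in\Sigma}\int_0^t\frac{\one_{\{Z_s\wedge Z'_s<y\le Z_s\vee Z'_s\}}}{|Z'_s-Z_s|}\,\d s.
\]

\begin{lemma}\label{occupation}
Let $H\le1/2$. Uniformly over $Z,Z'\in\mathcal Z$ and intervals $I$, we have $\int_0^1\PP(Z_t\in I)\,\d t\le C|I|$ and $\E\Lambda_1\le C$. If $H<1/2$, then also $\E_s\exp(p(\Lambda_1-\Lambda_s))\le C_p$ for all $s\in[0,1]$ and $p>0$.
\end{lemma}

\begin{lemma}\label{comparison}
Let $H\le1/2$. Equation (\ref{family}) has a unique adapted solution $Z^r$. A process of $\mathcal Z$ which satisfies (\ref{family}) up to a stopping time equals $Z^r$ up to that time. If $r<r'$, then $Z^r\le Z^{r'}$ on $[0,r]$.
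\end{lemma}

For $r<r'$ we write $D=Z^{r'}-Z^r$ and $\mu=h^{r'}-h^r$. Then
\begin{equation}\label{difference}
\d D=\d\mu+\d M+D\,\d V,\qquad\d\langle M\rangle\le C|D|\,\d\Lambda,\qquad|\d V|\le C\,\d\Lambda,
\end{equation}
where $\d M=(\gamma(Z^{r'})-\gamma(Z^r))\,\d W$ and $\d V=D^{-1}(\nu(Z^{r'})-\nu(Z^r))\,\d s$. The two bounds follow from (\ref{piece}) and the boundedness of $\gamma$. For $H<1/2$ and $s<r$,
\begin{equation}\label{mu}
\begin{gathered}
\mu'(s)=H\big((r-s)^{2H-1}-(r'-s)^{2H-1}\big)>0,\\
0\le\mu(s)\le\tfrac12\big((r'-s)^{2H}-(r-s)^{2H}\big)\le\tfrac12(r'-r)^{2H}.
\end{gathered}
\end{equation}
We use the grids $t_i=i\delta$ with $\delta=2^{-n}$. A superscript $i$ refers to the pair $(r,r')=(t_i,t_{i+1})$.

\begin{proof}[Proof of Theorem \ref{feedback}]
Existence and uniqueness follow from Lemmas \ref{transform} and \ref{comparison}. The rest takes four steps.

\textbf{Step 1: A c\`adl\`ag modification.} For $r<r'$ we have
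\begin{equation}\label{increment}
\xi_{r'}-\xi_r=D_r+(Z^{r'}_{r'}-Z^{r'}_r),\qquad D_r\ge0,\qquad\|Z^{r'}_{r'}-Z^{r'}_r\|_p\le C_p(r'-r)^H.
\end{equation}
By the Borel--Cantelli lemma there is a finite random $K$ such that $|\xi_{t_{i+1}}-\xi_{t_i}-D^i_{t_i}|\le K\delta^{H/2}$ for all $n$ and $i$. An interval with dyadic endpoints is a union of grid cells, at most two of each length. Hence $\xi_{r'}-\xi_r\ge-CK(r'-r)^{H/2}$ for all dyadic $r<r'$.

Comparison with $\xi_0$ and $\xi_1$ shows that $\xi$ is bounded on the dyadics. It has one-sided limits along them, since otherwise it would drop by a fixed amount over arbitrarily short intervals. The mean $\E\xi_t=\E[k_t^{-1}Z^0_t]$ is continuous, and (\ref{increment}) bounds the negative parts of the increments. So $\xi$ is continuous in $L^1$, and its right limits define a c\`adl\`ag modification without negative jumps. We use this modification from now on.

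For dyadic $a<a'$ and continuous $\phi$ vanishing near zero, it follows that
\begin{equation}\label{limit}
\sum_{a\le t_i<a'}\phi(D^i_{t_i})\longrightarrow\sum_{a<t\le a'}\phi(\Delta\xi_t)\qquad\text{a.s. as }n\to\infty.
\end{equation}

\textbf{Step 2: Continuous $\gamma$.} In this case $\gamma$ is Lipschitz, so $\d M=D\eta\,\d W$ with $\eta$ bounded. Solving (\ref{difference}) gives
\begin{equation}\label{linear}
D_t=\int_0^t\frac{\mathcal E_t}{\mathcal E_s}\,\d\mu(s),\qquad\mathcal E_t=\exp\Big(\int_0^t\eta\,\d W-\frac12\int_0^t\eta^2\,\d s+V_t\Big).
\end{equation}
Lemma \ref{occupation} and (\ref{mu}) yield $\|D_r\|_p\le C_p(r'-r)^{2H}$ for all $p$. By (\ref{increment}) and Kolmogorov's criterion, $\xi$ is continuous.

\textbf{Step 3: Continuity forces small gaps.} Suppose now that $\xi$ is almost surely continuous. Consider only the cells contained in $[1/2,1]$, and put $D^*_s=\max_iD^i_s$. We claim that $D^*_s\to0$ in probability for each $s\le1/2$.

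By (\ref{difference}) and Lemma \ref{occupation}, $e^{-V^i}D^i$ is a submartingale on $[0,t_i]$. The coefficients are bounded, so $\E_s(D^i_{t_i})^4\le C(1+D^i_s)^4$. H\"older's inequality gives, for $\rho>0$,
\[
D^i_s\le\E_s\big[e^{V^i_s-V^i_{t_i}}D^i_{t_i}\big]\le C\rho+C(1+D^i_s)\,\PP_s(D^i_{t_i}>\rho)^{1/2}.
\]
Given $\ell>0$, take $\rho=\ell/(2C)$. On $\{D^i_s\ge\ell\}$ the last probability is then at least a constant $c_\ell>0$. Splitting according to the first index with $D^i_s\ge\ell$, we get
\[
c_\ell\,\PP(D^*_s\ge\ell)\le\PP\big(\max_iD^i_{t_i}>\rho\big).
\]
The right side tends to zero by (\ref{limit}).

\textbf{Step 4: Continuity of $\xi$ implies continuity of $\gamma$.} Put $\bar D=Z^1-Z^{1/2}=\sum_iD^i$. For $s\le1/2$ the intervals $(Z^{t_i}_s,Z^{t_{i+1}}_s]$ are disjoint. By (\ref{piece}), the absolute increments of $\nu$ over them sum to at most $C(1+\bar D_s)$. It\^o's formula for $\sum_i(D^i)^2$, in which the terms $D^i\d\mu^i$ are nonnegative, therefore gives
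\[
\E\int_0^{1/2}\sum_i\big(\gamma(Z^{t_{i+1}}_s)-\gamma(Z^{t_i}_s)\big)^2\d s\le\E\big[D^*_{1/2}\bar D_{1/2}\big]+C\,\E\int_0^{1/2}D^*_s(1+\bar D_s)\,\d s.
\]
Since $D^*\le\bar D$, the right side tends to zero by Step 3 and dominated convergence.

Suppose that $\gamma$ jumps at $y$. On $\{Z^{1/2}_s<y\le Z^1_s\}$ one of the intervals contains $y$. The sum on the left is then at least $\frac14(\gamma(y)-\gamma(y-))^2$ as soon as $D^*_s$ is small. Thus
\begin{equation}\label{never}
\int_0^{1/2}\PP(Z^{1/2}_s<y\le Z^1_s)\,\d s=0
\end{equation}
for every discontinuity $y$ of $\gamma$. It follows that $|\gamma(Z^1)-\gamma(Z^{1/2})|\le C\bar D$ almost everywhere on $[0,1/2]$. So (\ref{linear}) applies to $\bar D$, and shows that $\bar D$ has a positive minimum on $[1/4,1/2]$.

Conditionally on the whole path $B$, the process $W$ is still a Brownian motion. Hence the sum of the two integrals in (\ref{family}) stays bounded by a constant $C$ with conditional probability at least $1/2$. Since $(B_{1/4},B_{1/2})$ has full support, the event $\{Z^{1/2}_{1/4}>y>Z^{1/2}_{1/2}\}$ has positive probability. On it, the continuous path $Z^{1/2}$ spends a positive time during $[1/4,1/2]$ in $(y-\min_{[1/4,1/2]}\bar D,\,y)$. This contradicts (\ref{never}).
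\end{proof}

\subsection{The Optimal Control}

For $H>1/2$ we need a quantitative failure of strong solvability.

\begin{lemma}\label{tanaka}
Let $\theta\in(1/2,1)$ and $K\ge1$. Let $N$ be a deterministic function with $N_0=0$ and $|N_t-N_s|\le K|t-s|^\theta$. Given a Brownian motion $\widetilde W$, put $Y=N+\widetilde W$ and $W'=\int_0^\cdot\sgn(Y)\,\d\widetilde W$. Then, for $t\le1$ and every Borel function $F$ on $C([0,t])$,
\[
\E|Y_t-F(W')|\ge\sqrt{t/(2\pi)}-C_\theta K^2t^\theta.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{control}]
For any control, let $\widetilde W=\int_0^\cdot v\,\d W$. By L\'evy's theorem $(\widetilde W,W^0)$ is a planar $\mathbb H$-Brownian motion. Equation (\ref{zeta}) is the Lipschitz equation $\d\zeta=k^{-1}\psi(k\zeta)\,\d\widetilde W$. Hence the law of $(Z,B)$, where $Z=\log(k\zeta)$, does not depend on the control. Girsanov's theorem gives
\[
J(u)=-\E\int_0^1v_t\tanh(e^{Z_t}-1)k_t^{-1}\d t\ \ge\ J_*:=-\E\int_0^1|\tanh(e^{Z_t}-1)|k_t^{-1}\d t.
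\]
The recursively defined controls $v_t=\sgn(Z_{\lfloor nt\rfloor/n})$ have costs tending to $J_*$, by dominated convergence under this common law. So a control is optimal exactly when $v_t=\sgn(Z_t)$ almost everywhere on $\{Z_t\ne0\}$.

If $H\le1/2$, then $\{Z_t=0\}$ is $\d t\otimes\d\PP$-null by Lemma \ref{occupation}. Optimality is thus equivalent to the feedback relation, and Lemma \ref{comparison} gives existence and uniqueness.

Let $H>1/2$ and suppose that $u$ is optimal. Put $N_s=B_s+\frac12(s^{2H}-s)$, and define $Y$ and $W'$ as in Lemma \ref{tanaka}. Let $\tau>0$ be the first time that $Y$ reaches $\log2$. On $[0,\tau]$ we have $Z=Y$. Since $Y_s$ has a density, $v=\sgn(Y)$ almost everywhere there, and so $W'=W$ on $[0,\tau]$.

By adaptedness, $Y_t=F(B,W|_{[0,t]})$ for some Borel $F$. The pairs $(B,W')$ and $(B,W)$ have the same law. Hence
\[
\E\big|Y_t-F(B,W'|_{[0,t]})\big|\le2\|Y_t\|_2\,\PP(\tau\le t)^{1/2}=o(\sqrt t)\qquad(t\to0).
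\]
On the other hand, $\widetilde W$ is independent of $B$, and for $\theta\in(1/2,H)$ the $\theta$-H\"older norm of $N$ is square integrable. Lemma \ref{tanaka}, applied conditionally on $B$, bounds the left side from below by $\sqrt{t/(2\pi)}-Ct^\theta$. This is a contradiction.
\end{proof}

\subsection{The Number of Jumps}

The next two lemmas concern the linear model with $H<1/2$ and the optimal feedback. Thus $\gamma=\sgn$, $\nu=-1/2$, and on $[0,r]$
\begin{equation}\label{gap}
D=\mu+M,\qquad M=2\int_0^\cdot\one_{\{Z^r_s<0\le Z^{r'}_s\}}\,\d W_s.
\end{equation}
By L\'evy's theorem, $Z^r_s$ is Gaussian given $\HH_a$ for $a<s$. Its conditional variance $w=\lambda(a,s)+s-a$ does not depend on $r$. Since the solutions are ordered, we obtain the exact formula
\begin{equation}\label{gauss}
\PP_a(Z^r_s<0\le Z^{r'}_s)=\PP_a(Z^r_s<0)-\PP_a(Z^{r'}_s<0)=\int_{\E_aZ^r_s}^{\E_aZ^{r'}_s}g_w(y)\,\d y,\qquad a<s\le r.
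\end{equation}
The interval of integration has length $\E_aD_s=D_a+\mu(s)-\mu(a)$. By (\ref{lnd}) it follows that
\begin{equation}\label{bracket}
\E_a\big[\langle M\rangle_s-\langle M\rangle_a\big]\le C(s-a)^{1-H}\,\E_aD_s.
\end{equation}

\begin{lemma}\label{upper}
If $p\in[1,2]$ and $p>p_H$, then $\E|M_r|^p\le C_p(r'-r)r^{-H}$ for $0<r<r'\le1$.
\end{lemma}

\begin{lemma}\label{lower}
There is $c>0$, depending only on $H$, with the following property. Let $\vartheta=2^{-j}\le1/2$. For all sufficiently small $\ep=2^{-m}$, with probability at least $c$, the process $\xi$ has at least $c\vartheta^{1-H}\ep^{4H-2}$ jumps of size at least $c\ep^{1-H}$ in $(\vartheta,2\vartheta]$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{index}]
We begin with the linear model. Along each path, $\Delta X$ and $\Delta\xi$ are comparable.

By (\ref{mu}), the limit (\ref{limit}) also holds with $M^i$ in place of $D^i$. For $p$ as in Lemma \ref{upper} we have $\E\sum_i|M^i_{t_i}|^p\le C$ uniformly in $n$. Fatou's lemma gives $\E\sum(\Delta\xi)^p<\infty$.

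At each time, at most one of the gaps in (\ref{gap}) contains zero. Hence $\sum_i\langle M^i\rangle_{t_i}\le4$. The Burkholder--Davis--Gundy inequality in Hilbert space then shows that $\sum_i(M^i_{t_i})^2$ is bounded in $L^2$. We may thus take expectations in (\ref{limit}), with $M^i$, for continuous truncations of $x^2$ at a level $\ell$ near zero. The truncation error has mean at most $C\ell^{2-p}$, where we can choose $p<2$. Therefore
\[
\E\sum(\Delta\xi)^2=\lim_n\sum_i\E(M^i_{t_i})^2=4\int_0^1\big[\PP(Z^s_s<0)-\PP(Z^1_s<0)\big]\d s,
\]
because the sum over $i$ telescopes by (\ref{gauss}). The variable $Z^r_s$ has mean $h^r(s)-s/2$ and variance $s^{2H}+s$. This proves (\ref{formula}), and hence (iii).

Fix $\vartheta$. With probability at least $c$, the event of Lemma \ref{lower} occurs for infinitely many $\ep$. In that case $\sum_{s\le2\vartheta}(\Delta\xi_s)^{p_H}=\infty$. Indeed, convergence would imply $\ell^{p_H}\#\{s\le2\vartheta:\Delta\xi_s\ge\ell\}\to0$ as $\ell\to0$, whereas $\ep^{4H-2}=(\ep^{1-H})^{-p_H}$. As $\vartheta\downarrow0$, the events of divergence decrease to an event of $\HH_{0+}$ with probability at least $c$. Blumenthal's law gives (i).

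Finally, let $\psi$ be general. Keep the notation $Z^r$ for the linear model, and put $\tau=\inf\{s:Z^1_s\ge\log2\}\wedge1>0$. On $[0,r\wedge\tau]$ we have $Z^r\le Z^1\le\log2$. So on this interval $Z^r$ also solves the equation belonging to $\psi$. By Lemma \ref{comparison}, (\ref{diag}) and right continuity, the two optimal states agree on $[0,\tau)$. This gives (i) and (ii).
\end{proof}

\section{Comparison with the Classical Case and Conclusion}

If $H=1/2$, then $h^r(s)=-s/2$ for $s\le r$. By Lemma \ref{comparison}, $Z^r=Z^1$ on $[0,r]$, so $X=\exp(Z^1)$ is continuous. In this case the uniqueness in Lemma \ref{comparison} is essentially that of \cite{Pr,FIKP}. Formula (\ref{formula}) shows the transition: its integrand vanishes for $H=1/2$, and is positive for $H<1/2$ because $s^{2H}+(1-s)^{2H}>1$.

For $H<1/2$ and bounded $\psi$, the results of \cite{BJ} apply to (\ref{example}), and the transformed optimal trajectory $\zeta$ is continuous. The state $X$ is not. Since the other terms of (\ref{state}) are continuous, all its jumps belong to $\int_0^\cdot X\,\d B$. This does not contradict \cite{BJ}, where continuity of $X$ is not asserted. It shows that the solution space used there cannot be replaced by a space of continuous processes. The mechanism resembles the discontinuity of coalescing flows in their starting point \cite{Ha}. Here the divergence integral makes the parameter of the flow equal to the current time.

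The c\`adl\`ag property, in turn, does not extend to all admissible controls. Consider the linear model with $H<1/2$. Take disjoint intervals $I_n\subset(1/4,1/2)$ of length $cn^{-2}$, and let $w_n$ be the increment of $W$ over $I_n$. Put $e_n(x)=(-1)^{\lfloor2^nx\rfloor}$, and let $v=e_n(B_{1/4})$ on $I_n$ and $v=1$ elsewhere. By Lemma \ref{transform}, for $t\ge1/2$ the process $\log X_t$ is a continuous process plus
\[
\sum_nw_n\,e_n\big(B_{1/4}-R(t,1/4)\big).
\]
Almost surely $\sum w_n^2<\infty=\sum|w_n|$. The function $\sum w_ne_n$ is then essentially unbounded above on every interval, because its dyadic averages are its partial sums. Moreover $t\mapsto R(t,1/4)$ has a nonvanishing derivative on $[1/2,1]$. By Fubini's theorem, every measurable modification of $X$ is almost surely unbounded on every subinterval of $[1/2,1]$.

We have not decided whether the $p$-th powers of the jumps in Theorem \ref{index} are summable for $p_H<p<1$. This range is nonempty only when $H>1/3$.

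\section{Appendix}

\begin{proof}[Proof of Lemma \ref{transform}]
For a square integrable adapted process $Y$ put $\widehat Y_t=k_t^{-1}Y_t\circ\T_t$. Then $\E\int k_t\widehat Y_t^2\,\d t=\E\int Y_t^2\,\d t$. Since $\sup_tk_t^{-1}$ has all moments, $(\int\widehat Y_t^2\,\d t)^{1/2}\in L^{3/2}$. This suffices for the duality formula for $\int\widehat Y\,\d W$.

For $G$ as in Section 2.2 write $SF=\E[Fe^{iG}]/\E[e^{iG}]$. Since $G\circ\T_t=G+\int_0^tq_G$, Girsanov's theorem gives $SY_t=\exp(i\int_0^tq_G)\,S\widehat Y_t$. Put $\beta_s=\beta(X_s,u_s)$ and $b_s=b(X_s,u_s)$. Tested against $e^{iG}$, equation (\ref{state}) reads
\[
SX_t=1+\int_0^t\big(iq_G(s)SX_s+i\chi(s)S\beta_s+Sb_s\big)\d s.
\]
By variation of constants this is equivalent to $S\widehat X_t=1+\int_0^t(i\chi(s)S\widehat\beta_s+S\widehat b_s)\,\d s$. The latter is (\ref{zeta}) for $\zeta=\widehat X$, tested against $e^{iG}$. These tests suffice, since trigonometric polynomials are dense in the Sobolev space $W^{1,2}$ of a finite-dimensional Gaussian measure. Finally, (\ref{zeta}) has Lipschitz coefficients, and its unique solution satisfies $\sup_t\E[k_t\zeta_t^2]<\infty$.
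\end{proof}

\begin{proof}[Proof of Lemma \ref{occupation}]
Let $H<1/2$ and $Z=B+h+A$. We first show that
\begin{equation}\label{density}
\PP_s(Z_t\in I)\le C(t-s)^{-H}|I|,\qquad s<t.
\end{equation}
We freeze $A$ shortly before $t$, in the spirit of Fournier and Printems \cite{FP}, and iterate over scales. Work under $\PP(\cdot\mid\Gamma)$ for an arbitrary non-null $\Gamma\in\HH_s$. Put $\ep_n=2^{-n}(t-s)$, $s_n=t-\ep_n$ and $w_n=\lambda(s_n,t)$, and let $\pi_n$ be the density of $B_t+A_{s_n}$. With $y=x-\E_{s_n}B_t-A_{s_n}$ and $d=A_{s_n}-A_{s_{n-1}}$, conditioning on $\HH_{s_n}$ gives
\[
\pi_n(x)=\E\,g_{w_n}(y),\qquad\pi_{n-1}(x)=\E\,g_{w_n}(y+d).
\]
Let $\eta=(1/2-H)/3$. If $|d|\le\ep_n^{2\eta}\sqrt{w_n}$, then
\[
g_{w_n}(y)\le\exp(2\ep_n^\eta)\,g_{w_n}(y+d)+C\ep_n.
\]
To see this, compare the exponents when $|y|\le\ep_n^{-\eta}\sqrt{w_n}$, and use the Gaussian decay and (\ref{lnd}) otherwise. Since $\|d\|_m\le C_m\ep_n^{1/2}$ for all $m$, the condition on $d$ fails with probability at most $C\ep_n^2$. Thus $\pi_n\le\exp(2\ep_n^\eta)\pi_{n-1}+C\ep_n$. Starting from $\pi_0\le C(t-s)^{-H}$, we get $\sup_n\pi_n\le C(t-s)^{-H}$. Letting $n\to\infty$ proves (\ref{density}).

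If $H=1/2$, then $Z$ is a semimartingale with bounded coefficients and $\d\langle Z\rangle\ge\d t$. Tanaka's formula bounds its expected local times uniformly in the level. The occupation formula gives $\int_0^1\PP(Z_t\in I)\,\d t\le C|I|$.

In both cases, the integrand in $\Lambda$ corresponding to $y\in\Sigma$ is at most
\[
\liminf_{m\to\infty}\ m\int_0^1\one_{\{|(1-\theta)Z_s+\theta Z'_s-y|\le1/m\}}\,\d\theta.
\]
Since $\mathcal Z$ is convex, Fatou's lemma gives $\E\Lambda_1\le C$. For $H<1/2$ it gives $\E_s[\Lambda_t-\Lambda_s]\le C(t-s)^{1-H}$. Successive conditioning, as in Khasminskii's lemma, yields $\E_s(\Lambda_t-\Lambda_s)^m\le m!\,(C(t-s)^{1-H})^m$. We obtain the exponential bound by splitting $[s,1]$ into short intervals.
\end{proof}

\begin{proof}[Proof of Lemma \ref{comparison}]
We use Le Gall's local time argument \cite{LG}, as \cite{FIKP} do for semimartingale perturbations. Take two solutions with parameters $r\le r'$, up to a stopping time which is at most $r$ if $r<r'$. Their difference $D$ satisfies (\ref{difference}) with $\mu$ nondecreasing. Its local times $L^x$ satisfy
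\[
\int_0^\infty x^{-1}L^x\,\d x\le C\Lambda_1<\infty.
\]
So $L^0=0$ by right continuity in $x$. Tanaka's formula gives
\[
\d(e^{-V}D^-)=-e^{-V}\one_{\{D\le0\}}(\d\mu+\d M).
\]
Thus $e^{-V}D^-$ is a nonnegative local supermartingale starting at zero, and $D\ge0$. This proves comparison and local uniqueness. The argument, including Lemma \ref{occupation}, is valid in any filtration in which $(W,W^0)$ is a planar Brownian motion.

For existence, take uniformly bounded Lipschitz functions $\gamma_n,\nu_n$ which equal $\gamma,\nu$ outside the $1/n$-neighbourhood of $\Sigma$. The corresponding solutions $Z^{(n)}$, together with $(W,W^0,B)$, are tight. Lemma \ref{occupation} gives, for $n\ge m$,
\[
\E\int_0^1\big(|\gamma_n-\gamma_m|^2+|\nu_n-\nu_m|^2\big)(Z^{(n)}_s)\,\d s\le C/m.
\]
Any limit in law inherits the occupation bound, and so satisfies the same estimate with $\gamma,\nu$ in place of $\gamma_n,\nu_n$. For fixed $m$, the integrals with the continuous coefficients $\gamma_m,\nu_m$ pass to the limit. Letting $m\to\infty$ shows that the limit is a weak solution. Weak existence and pathwise uniqueness imply strong existence by the Yamada--Watanabe theorem \cite[Theorem IX.1.7]{RY}, applied to the pair $(Z^r-B-h^r,W^0)$.
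\end{proof}

\begin{proof}[Proof of Lemma \ref{tanaka}]
We may assume that $F$ is integrable for Wiener measure.

\textbf{Step 1: Discretization.} Let $s_j=jt2^{-n}$, and let $N^n=N_{s_j}$ on $[s_j,s_{j+1})$, with $N^n_t=N_t$. Define $Y^n$ and $W^n$ from $N^n$ as $Y$ and $W'$ are defined from $N$. Then $Y^n_t=Y_t$, and $W^n\to W'$ uniformly in probability. All these integrals are Brownian motions. Approximating $F$ by bounded continuous functions therefore shows that $F(W^n)\to F(W')$ in $L^1$. It suffices to prove the bound for $(Y^n,W^n)$, uniformly in $n$.

\textbf{Step 2: A coupling.} We construct $(P,Q,w)$ so that $(P,w)$ and $(Q,w)$ both have the law of $(Y^n,W^n)$. Suppose that $P$ and $Q$ have the values $y$ and $y'$ at the start of a cell. Sample a fresh Brownian increment path $\bar w$ for $w$. Given $\bar w$, sample $P$ and $Q$ independently from the conditional laws of the weak solutions of Tanaka's equation driven by $\bar w$ and started at $y$ and $y'$. At the end of the cell, add the increment of $N$ to both. Put
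\[
\Psi(y,y')=|y+y'|-|y-y'|=2\sgn(yy')\min(|y|,|y'|).
\]
We claim that the mean of $\Psi(P,Q)$ does not change inside a cell. Assume $|y|\le|y'|$. The processes $|P|\le|Q|$ are the Skorokhod reflections of $|y|+\bar w$ and $|y'|+\bar w$. Once $|y|+\bar w$ has hit zero, the sign of $P$ is symmetric given $(\bar w,Q)$. Indeed, changing the sign of a solution after its first zero preserves its law and its driving path. Before that time, $\Psi=2\sgn(yy')(|y|+\bar w)$. The claim follows by optional stopping. With $S=P+Q$ we obtain
\[
\E\Psi(P_t,Q_t)=\E\sum_j\Delta_j,\qquad\Delta_j=|S_{s_j}|-|S_{s_j-}|.
\]

\textbf{Step 3: The contribution of $N$.} Call a dyadic subinterval $[a,a']$ of $[0,t]$, of level at most $n$, \emph{good} if each of $P$ and $Q$ keeps a strict sign on it, including its left limits in $(a,a']$. On a good interval,
\begin{equation}\label{good}
\Big|\sum_{a<s_j\le a'}\Delta_j\Big|\le2|N_{a'}-N_a|.
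\end{equation}
If the two signs agree, then $\Delta_j=\pm2(N_{s_j}-N_{s_{j-1}})$ with a fixed sign, and (\ref{good}) follows. If they differ, then $S$ is constant inside each cell. The sum then equals $|S_{a'}|-|S_a|$, and $S_{a'}-S_a=2(N_{a'}-N_a)$. Inequality (\ref{good}) also holds on every single cell.

The processes $P-N^n$ and $Q-N^n$ are Brownian motions. If $[a,a']$ is bad, then $|P_a|$ or $|Q_a|$ is at most the subsequent oscillation of that process on the interval. For $a>0$ this has probability at most $CK((a'-a)/a)^{1/2}$. So the expected number of bad intervals of level $m$ is at most $CK2^{m/2}$.

Partition $[0,t]$ by halving bad intervals until level $n$ is reached. Every piece satisfies (\ref{good}), and every piece other than $[0,t]$ has a bad parent. Since $\theta>1/2$,
\[
\E\Psi(P_t,Q_t)\le CK^2\sum_{m\ge0}2^{m/2}(t2^{-m})^\theta\le C_\theta K^2t^\theta.
\]
Finally, $\Psi(y,y')\ge2|y|-2|y-y'|$. Therefore
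\[
2\,\E|Y^n_t-F(W^n)|\ge\E|P_t-Q_t|\ge\E|P_t|-C_\theta K^2t^\theta\ge\sqrt{2t/\pi}-C_\theta K^2t^\theta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{upper}]
For $j\ge1$ put $\ep=r2^{-j}$, $a=r-2\ep$, $\bar a=r-\ep$ and $\Delta_j=M_{\bar a}-M_a$. By (\ref{mu}), $m:=\mu(\bar a)\le(r'-r)\ep^{2H-1}$. Formula (\ref{gauss}), without conditioning, gives
\begin{equation}\label{second}
\E\Delta_j^2\le Cm\int_a^{\bar a}s^{-H}\d s\le Cm\,\ep\,r^{-H}.
\end{equation}
Fix $\theta\in(0,H)$ and put $\rho=\ep^\theta$. We claim that
\begin{equation}\label{first}
\E|\Delta_j|\le C_\theta\,m\,\rho\,r^{-H}.
\end{equation}
On $[0,\bar a]$ the martingale $Y=m+M$ satisfies $Y\ge D\ge0$. Hence $\E|\Delta_j|\le2m$, which proves (\ref{first}) for $j=1$.

Let $j\ge2$, so that $a\ge r/2$. Let $\tau$ be the first time $s\ge a$ at which $0\in[Z^r_s,Z^{r'}_s]$. The martingale $Y$ is constant on $[a,\tau\wedge\bar a]$, it is nonnegative, and $\d\langle Y\rangle\le4\,\d s$. Since $\sqrt\ep\le\rho$, conditioning at $\tau\wedge\bar a$ gives
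\[
\E|\Delta_j|\le2\,\E\big[\min(Y_a,\rho)\one_{\{\tau<\bar a\}}\big].
\]
Let $O$ be the event that $|B_s-B_a|+|W_s-W_a|+\ep^{2H}>\rho$ for some $s\in[a,\bar a]$. Gaussian tail bounds give $\PP(O)\le C_\theta\rho$. The variable $M_a$ is centered given $B$ and the increments of $W$ after $a$. Hence $\E[Y_a\one_O]=m\PP(O)\le C_\theta m\rho$.

On $[a,\tau)$ both solutions keep their signs, so their stochastic integrals move by $\pm(W_s-W_a)$. On $\{\tau<\bar a\}\setminus O$, the interval $I=[Z^r_a,Z^r_a+Y_a]\supset[Z^r_a,Z^{r'}_a]$ must therefore meet $[-\rho,\rho]$. In that case $\min(Y_a,\rho)\le|I\cap[-2\rho,2\rho]|$. The right endpoint of $I$ is $Z^{r'}_a+m-\mu(a)$. So the endpoints are ordered Gaussian variables of variance $a^{2H}+a$, whose means differ by $m$. As in (\ref{gauss}), $\PP(y\in I)\le Cma^{-H}$ for all $y$. Integrating over $|y|\le2\rho$ completes the proof of (\ref{first}).

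By H\"older's inequality, (\ref{second}) and (\ref{first}),
\[
\E|\Delta_j|^p\le(\E|\Delta_j|)^{2-p}(\E\Delta_j^2)^{p-1}\le C(r'-r)r^{-H}\ep^{2H-2+p+\theta(2-p)}.
\]
As $\theta\uparrow H$, the exponent tends to $(1-H)(p-p_H)>0$. We choose $\theta$ so that it is positive. For $1\le p\le2$, the discrete Burkholder--Davis--Gundy inequality gives $\E|M_r|^p\le C\sum_j\E|\Delta_j|^p$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lower}]
All constants in this proof depend only on $H$. Divide $[\vartheta,2\vartheta]$ into windows $[a,a+4\ep]$. For each window put
\[
\bar a=a+\ep,\qquad r_1=a+2\ep,\qquad r_2=a+4\ep,\qquad\pi_s=\E_a[B_s-B_a].
\]
Let $L=\ep^{1-H}$. For a constant $K$ to be chosen, define the event
\[
\Gamma_a=\Big\{|Z^{r_1}_a|\le\ep^H,\quad Z^{r_2}_a-Z^{r_1}_a\le K\ep^H,\quad\int_a^{\bar a}\pi_s^2\,\d s\le K\ep^{1+2H}\Big\}\in\HH_a.
\]

\textbf{Step 1: Many of the events $\Gamma_a$ occur.} The Gaussian variable $Z^{r_1}_a$ has variance $a^{2H}+a$, and its mean is at most $a^{2H}$ in absolute value. So the first condition has probability at least $c(\ep/\vartheta)^H$. By (\ref{mu}) and Markov's inequality, the second fails with probability at most $\ep^H/K$. The pair $(Z^{r_1}_a,\pi_s)$ is Gaussian and $\E\pi_s^2\le\ep^{2H}$. Regression gives $\E[\pi_s^2\mid Z^{r_1}_a=z]\le C\ep^{2H}$ for $|z|\le\ep^H$. Given the first condition, the third therefore fails with probability at most $C/K$. We fix $K$ so large that $\PP(\Gamma_a)\ge c(\ep/\vartheta)^H$.

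For $a'>a$, (\ref{density}) gives $\PP_a(\Gamma_{a'})\le C(\ep/(a'-a))^H$. Hence $Q=\sum_a\one_{\Gamma_a}$ satisfies $\E Q\ge c(\vartheta/\ep)^{1-H}$ and $\E Q^2\le C(\E Q)^2$. By the Paley--Zygmund inequality,
\begin{equation}\label{many}
\PP(Q\ge Q_0)\ge c_0>0,\qquad Q_0=c(\vartheta/\ep)^{1-H}.
\end{equation}

\textbf{Step 2: One gap.} Work on $\Gamma_a$, and consider a cell $[t_i,t_{i+1}]\subset[r_1,r_2]$. Put $x=x_i=\E_aD^i_{\bar a}$, and omit the index $i$ from $D$, $M$ and $\mu$. On $[a,\bar a]$ the derivative $\mu'$ is comparable to $\delta\ep^{2H-2}$. Therefore
\begin{equation}\label{mass}
x\ge c\delta\ep^{2H-1},\qquad\E_aD_s\ge cx\quad\text{for }s\in[a+\ep/2,\bar a].
\end{equation}
For such $s$, the variance in (\ref{gauss}) is comparable to $\ep^{2H}$. By the ordering of the solutions, both limits of integration are at most $|\pi_s|+C\ep^H$ in absolute value. Jensen's inequality gives
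\[
\E_a(D_{\bar a}-x)^2\ge cx\ep^{-H}\int_{a+\ep/2}^{\bar a}\exp(-C\pi_s^2\ep^{-2H})\,\d s\ge c_1xL.
\]

Next we bound the fourth moment. Put $A_s=\langle M\rangle_s-\langle M\rangle_a$. By (\ref{bracket}), $\E_aD_{\bar a}^2\le Cx(x+L)$, and
\[
\E_aA_{\bar a}^2=2\,\E_a\int_a^{\bar a}\E_s[A_{\bar a}-A_s]\,\d A_s\le CL\,\E_a\int_a^{\bar a}\E_s[D_{\bar a}]\,\d A_s=CL\,\E_a[D_{\bar a}A_{\bar a}].
\]
The Cauchy--Schwarz inequality gives $\E_aA_{\bar a}^2\le CL^2x(x+L)$. Hence $\E_aD_{\bar a}^4\le Cx(x+L)^3$ by the Burkholder--Davis--Gundy inequality.

Let $\ell=c_1L/2$. Then $\E_a[D_{\bar a}^2\one_{\{D_{\bar a}\ge\ell\}}]\ge x^2+c_1xL-\ell x\ge cx(x+L)$. Another application of the Cauchy--Schwarz inequality yields
\[
\PP_a(D_{\bar a}\ge\ell)\ge\frac{cx}{x+L}.
\]
On $\{D_{\bar a}\ge\ell\}$ we have $y:=\E_{\bar a}D_{t_i}\ge\ell$, and (\ref{bracket}) gives $\E_{\bar a}D_{t_i}^2\le y^2+CLy\le Cy^2$. So $\PP_{\bar a}(D_{t_i}\ge\ell/2)\ge c$ on this event. In conclusion, the events $E_i=\{D^i_{\bar a}\ge\ell,\ D^i_{t_i}\ge\ell/2\}$ satisfy
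\[
cw_i\le\PP_a(E_i)\le w_i,\qquad w_i=\min(1,x_i/\ell).
\]

\textbf{Step 3: One window.} Distinct gaps are disjoint, so $\langle M^i,M^j\rangle=0$ on $[0,\bar a]$ for $i\ne j$. Thus $\E_a[D^i_{\bar a}D^j_{\bar a}]=x_ix_j$. Markov's inequality gives
\[
\PP_a(E_i\cap E_j)\le\min\big(1,\ x_i/\ell,\ x_j/\ell,\ x_ix_j/\ell^2\big)=w_iw_j.
\]
Put $w=\sum_iw_i$. On $\Gamma_a$, the count $\sum_i\one_{E_i}$ has conditional mean at least $cw$ and second moment at most $w+w^2$. There are $2\ep/\delta$ cells, so (\ref{mass}) gives $w\ge c\ep^{3H-1}$ for small $\delta$. By the Paley--Zygmund inequality, the count is at least $n_0$ with conditional probability at least $q$, where
\[
n_0=\max(1,c\ep^{3H-1}),\qquad q=c\min(1,\ep^{3H-1}).
\]
With conditional probability at least $q$, this happens for infinitely many $\delta$. Let $I_a\in\HH_{a+4\ep}$ be the event that $\xi$ has at least $n_0$ jumps of size at least $\ell/4$ in $(r_1,r_2]$. By (\ref{limit}) we have shown that $\PP_a(I_a)\ge q\one_{\Gamma_a}$.

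\textbf{Step 4: All windows.} The last bound implies $\E_a\exp(\frac q2\one_{\Gamma_a}-\one_{I_a})\le1$. Multiplying over the windows and using Markov's inequality, we get
\[
\PP\Big(Q\ge Q_0,\ \sum_a\one_{I_a}\le qQ_0/4\Big)\le e^{-qQ_0/4}.
\]
Since $H<1/2$, the product $qQ_0=c\vartheta^{1-H}\min(\ep^{H-1},\ep^{4H-2})$ tends to infinity as $\ep\to0$. By (\ref{many}), for small $\ep$ and with probability at least $c_0/2$, the number of jumps of size at least $\ell/4$ in $(\vartheta,2\vartheta]$ is at least $n_0qQ_0/4\ge c\vartheta^{1-H}\ep^{4H-2}$.
\end{proof}

\end{document}
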